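# A NECESSARY AND SUFFICIENT CONDITION FOR THE OUTER SEMICONTINUITY OF POSITIVE HULL MAPPINGS, WITH SHARP ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonempty sets $W,W^\nu\subset\mathbb R^m$, Luc and Wets gave sufficient conditions for $\limsup_\nu\operatorname{pos}W^\nu\subset\operatorname{pos}W$. We give a necessary and sufficient one: $\operatorname{pos}W$ must contain the limit directions of explicit determinantal combinations of at most $\ell+1$ points of $W^\nu$, where $\ell$ is the dimension of the lineality space of $\operatorname{pos}W$. The number $\ell+1$ is optimal unless $\operatorname{pos}W=\mathbb R^m$, and deciding the inclusion for rational matrices $A+B/\nu$ is coNP-complete. For nontrivial closed convex cones with finite-dimensional lineality space in a Hilbert space of dimension at least two, we find the exact modulus and the best constant in the corresponding estimate. In Banach spaces, with convergence uniform on bounded sets, we determine all closed convex cones that admit a test on boundedly many points.

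**Key words.** positive hull, set limits, lineality space, elementary vectors

**AMS subject classifications.** 49J53, 52A35, 90C31, 90C34

## 1. Introduction

Given nonempty sets $W,W^\nu\subset\mathbb R^m$, write $\operatorname{pos}W$ for the set of finite nonnegative combinations of points of $W$. The question studied here is when

$$\limsup_\nu\operatorname{pos}W^\nu\subset\operatorname{pos}W, \tag{1.1}$$

the outer limit being that of Painlevé and Kuratowski [12, Chapter 4]. The lineality space of a convex cone $K$ is $\operatorname{lil}K=K\cap(-K)$.

Extending a theorem of Walkup and Wets on matrices [14], Luc and Wets [9, Theorem 4.1] proved (1.1) under four hypotheses:

- (a) the outer limit of the $W^\nu$ lies in $W$;
- (b), (c) their horizon and core outer limits, recalled in section 2, lie in $\operatorname{pos}W$;
- (d) the outer limit of the spaces $\operatorname{lil}\operatorname{pos}W^\nu$ lies in $\operatorname{lil}\operatorname{pos}W$, and nonzero vectors $t^\nu\in\operatorname{pos}W^\nu$ whose directions approach $\operatorname{lil}\operatorname{pos}W$ eventually lie in $\operatorname{lil}\operatorname{pos}W^\nu$.

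The first three are necessary once $W$ is replaced by $\operatorname{pos}W$ in (a). The fourth is not: it fails even when all the sets equal one closed half-plane.

We show that (d) can be dropped if the first three tests are applied to a larger, explicitly given set, the set of *eliminants* of $W^\nu$. The resulting condition is equivalent to (1.1), with no closedness, boundedness, cardinality or rank assumption (Theorem 4.1). Each eliminant involves at most $\ell+1$ points, where $\ell=\dim\operatorname{lil}\operatorname{pos}W$, and each dimension of lineality retained by the perturbed cones saves one point. These numbers are optimal (Example 4.5). Moreover, unless $\mathrm P=\mathrm{NP}$, no equivalent condition can be checked in polynomial time (Theorem 4.6). Sections 5 and 6 treat closed limit cones quantitatively, in Hilbert and Banach spaces, and section 7 applies the criterion to semi-infinite systems.

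Among later work, Orlitzky [10] gives necessary and sufficient conditions for continuity of the conic hull mapping in a Hilbert space. Continuity of the mapping concerns all perturbations at once, whereas (1.1) concerns a given sequence. The difference matters as soon as $\operatorname{pos}W$ contains a line, since then $z\in\operatorname{pos}(W+z/\nu)$ for every $z$ and $\nu$. For finitely many constraint gradients, (1.1) is the cone-continuity property of [2], for which the conditions of [1] are sufficient. Finite linear programs perturbed linearly in one parameter are analyzed in [3].

The decompositions in section 3 are classical in substance. They adapt Rockafellar's conformal decomposition into elementary vectors [11] and Dubins' description of the extreme points of a section [7]. The use of eliminants also has an algebraic precedent: degenerations of a fixed linear subspace under coordinate scalings can be read from its circuits [13, Chapter 1].

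## 2. Outer semicontinuity

For a subset $A$ of a real vector space, let $\operatorname{pos}_kA$ consist of $0$ and the nonnegative combinations of at most $k$ points of $A$. We put $\operatorname{pos}\emptyset=\{0\}$.

For nonempty $A^\nu\subset\mathbb R^m$, the *horizon outer limit* consists of $0$ and the limits, along subsequences, of vectors $\lambda_\nu a^\nu$ with $a^\nu\in A^\nu$ and $\lambda_\nu\downarrow0$. The *core outer limit* of [9] consists of such limits with $\lambda_\nu\uparrow\infty$. The following is Claim 1 in the proof of [9, Theorem 4.1], restated.

**Proposition 2.1** (limit directions). *A cone $K\ni0$ includes the outer limit, the horizon outer limit and the core outer limit of the $A^\nu$ if and only if $\limsup_\nu\operatorname{pos}_1A^\nu\subset K$.*

*Proof.* All three limits lie in $\limsup_\nu\operatorname{pos}_1A^\nu$. Conversely, let $\lambda_\nu a^\nu\to t\ne0$ along a subsequence, with $\lambda_\nu>0$. We may assume that $\lambda_\nu$ tends monotonically to some $\lambda\in[0,\infty]$. If $\lambda=0$ or $\lambda=\infty$, then $t$ is in the horizon or the core outer limit. Otherwise $t/\lambda$ is in the outer limit. ∎

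For cones $C,K$ in a normed space, the *excess* of $C$ over $K$ is

$$\operatorname{ex}(C,K)=\sup\{\operatorname{dist}(x,K): x\in C,\ |x|\le1\}\in[0,1].$$

In $\mathbb R^m$, when $K$ is closed, compactness of the unit ball shows that $\limsup_\nu C^\nu\subset K$ is equivalent to $\operatorname{ex}(C^\nu,K)\to0$. In infinite dimensions we work with the latter property.

## 3. The eliminants

Let $W$ be a subset of a real vector space $X$ and $f=(f_1,\dots,f_d)$ a possibly empty list of linear forms. Choose $J\subset\{1,\dots,d\}$, put $j=|J|$, and choose $w_0,\dots,w_j\in W$. Let $M$ be the $j\times(j+1)$ matrix $(f_p(w_i))_{p\in J,\,0\le i\le j}$, and set

$$\Delta_i=(-1)^i\det(M\text{ with column }i\text{ removed}),$$

with $\Delta_0=1$ if $j=0$. If the $\Delta_i$ are all positive or all negative, we call

$$|\Delta_0|w_0+\dots+|\Delta_j|w_j$$

an *eliminant* of $W$. It is annihilated by the forms $f_p$, $p\in J$. The set $E_f(W)$ of all eliminants satisfies

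$$W\subset E_f(W)\subset\operatorname{pos}_{d+1}W.$$

For $d=0$ it equals $W$. For $d=1$ one adds the Fourier–Motzkin combinations $f_1(w)w'-f_1(w')w$ with $f_1(w)>0>f_1(w')$.

**Lemma 3.1** (decomposition without cancellation). *Every $x\in\operatorname{pos}W$ is a finite sum of vectors $y_r\in\operatorname{pos}_1E_f(W)$ such that*

$$\sum_r|f_p(y_r)|=|f_p(x)|,\qquad p=1,\dots,d. \tag{3.1}$$

*If $X=\mathbb R^m$, then $m$ terms suffice.*

*Proof.* Write $x=T\lambda$, where $T\mu=\sum_{i=1}^n\mu_iw_i$, $w_i\in W$ and $\lambda\in\mathbb R^n_+$. Choose signs $\sigma_p=\pm1$ with $\sigma_pf_p(x)\ge0$. The pointed polyhedral cone

$$\{\mu\in\mathbb R^n_+:\ \sigma_pf_p(T\mu)\ge0,\ p=1,\dots,d\}$$

contains $\lambda$, so $\lambda$ is a sum of vectors on its extreme rays.

Let $\mu\neq0$ lie on such a ray, with support $I$ of cardinality $j+1$. The constraints active at $\mu$ have rank $n-1$. Hence the forms $f_p\circ T$ that vanish at $\mu$ have rank $j$ on $\mathbb R^I$. Select $j$ of them that are independent on $\mathbb R^I$. The corresponding matrix $M$ has rank $j$, so its kernel is spanned by $(\Delta_i)$. This kernel contains the strictly positive vector $\mu_I$. Thus $T\mu$ is a positive multiple of an eliminant.

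All the summands of $x$ so obtained satisfy $\sigma_pf_p\ge0$, which gives (3.1). In $\mathbb R^m$, Carathéodory's theorem replaces them by nonnegative multiples of at most $m$ of them, and this preserves the sign conditions. ∎

**Lemma 3.2** (decomposition within a section). *Let $\pi:X\to\mathbb R^\ell$ and $\varphi:X\to\mathbb R$ be linear, with $\varphi(z)>0$ for all nonzero $z\in\operatorname{pos}_{\ell+1}W\cap\ker\pi$. Then every $x\in\operatorname{pos}W$ is a convex combination of vectors $y\in\operatorname{pos}_{\ell+1}W$ with $\pi y=\pi x$ and $\varphi(y)=\varphi(x)$.*

*Proof.* By Lemma 3.1, applied to the components of $\pi$, each $z\in\operatorname{pos}W\cap\ker\pi$ is a sum of vectors in $\operatorname{pos}_{\ell+1}W\cap\ker\pi$. So $\varphi(z)>0$ unless $z=0$.

Write $x=T\lambda$ as before. Then $\lambda$ belongs to the polyhedron

$$\{\mu\ge0:\ \pi T\mu=\pi x,\ \varphi(T\mu)=\varphi(x)\},$$

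and is a convex combination of its vertices plus a recession vector $\xi\ge0$. Since $\pi T\xi=0$ and $\varphi(T\xi)=0$, we have $T\xi=0$. Each vertex has at most $\ell+1$ nonzero coordinates. Applying $T$ finishes the proof. ∎

## 4. The outer semicontinuity of pos W

Vectors of $\mathbb R^m$ are identified with linear forms through the inner product.

**Theorem 4.1** (characterization of outer semicontinuity). *Let $W,W^\nu\subset\mathbb R^m$ be nonempty, $K=\operatorname{pos}W$, $L=\operatorname{lil}K$ and $\ell=\dim L$. For each $\nu$, let*

- *$S^\nu$ be any linear subspace of $\operatorname{cl}\operatorname{pos}W^\nu$, for instance $\{0\}$;*
- *$V^\nu$ be the orthogonal projection of $W^\nu$ on $(S^\nu)^\perp$;*
- *$f^\nu$ be an orthonormal basis of $L\cap(S^\nu)^\perp$, and $d_\nu$ its cardinality.*

*The following are equivalent:*

(i) $\limsup_\nu\operatorname{pos}W^\nu\subset K$;

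(ii) $\limsup_\nu\,(S^\nu+\operatorname{pos}_{d_\nu+1}W^\nu)\subset K$;

(iii) *$K$ includes $\limsup_\nu S^\nu$, as well as the outer limit, the horizon outer limit and the core outer limit of the sets $E^\nu=E_{f^\nu}(V^\nu)$.*

*When they hold, $d_\nu=\ell-\dim S^\nu$ for all large $\nu$.*

*In addition, for any fixed list $f$ of linear forms with no common zero in $L\setminus\{0\}$, they are equivalent to*

(iv) $\limsup_\nu\operatorname{pos}_1E_f(W^\nu)\subset K$.

*Proof.* The sets in (ii) and (iv) lie in $\operatorname{cl}\operatorname{pos}W^\nu$, and taking closures does not change an outer limit. So (i) implies (ii) and (iv). Both $S^\nu$ and $\operatorname{pos}_1E^\nu$ lie in $S^\nu+\operatorname{pos}_{d_\nu+1}W^\nu$, so (ii) implies (iii) by Proposition 2.1.

Assume (iii). By Proposition 2.1,

$$\limsup_\nu\operatorname{pos}_1E^\nu\subset K. \tag{4.1}$$

CLAIM 1. *Every subsequence has a further subsequence along which $S^\nu$ has constant dimension and converges to a subspace $S\subset L$, while $f^\nu$ converges to a basis $\bar f$ of $L\cap S^\perp$.*

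We can arrange that $\dim S^\nu$ and $d_\nu=d$ are constant, and that $f^\nu$ and the orthogonal projectors on $S^\nu$ converge. The limit subspace $S$ lies in $K$, hence in $L$. The limit $\bar f$ is an orthonormal family in $L\cap S^\perp$, and

$$d\ge\ell-\dim S^\nu=\dim(L\cap S^\perp).$$

So equality holds and $\bar f$ is a basis. This proves the claim, and also the assertion about $d_\nu$.

Now let $x^\nu\in\operatorname{pos}W^\nu$ converge to $x$ along a subsequence, refined as in Claim 1. Split $x^\nu=s^\nu+z^\nu$ orthogonally, with $s^\nu\in S^\nu$ and $z^\nu\in\operatorname{pos}V^\nu$. Then $s^\nu\to s\in S$, and $z^\nu$ is bounded. By Lemma 3.1,

$$z^\nu=\sum_{r=1}^my^\nu_r,\qquad y_r^\nu\in\operatorname{pos}_1E^\nu,\qquad|\langle f^\nu_p,y^\nu_r\rangle|\le|z^\nu|\quad\text{for all }p,r. \tag{4.2}$$

CLAIM 2. *The numbers $\tau_\nu=\max_r|y_r^\nu|$ are bounded.*

Otherwise, along a subsequence, $\tau_\nu\to\infty$ and $y^\nu_r/\tau_\nu\to u_r$, with $\max_r|u_r|=1$ and $\sum_ru_r=0$. By (4.1), each $u_r$ belongs to $K$. So does $-u_r$, being the sum of the others, and thus $u_r\in L$. Also $u_r\in S^\perp$, because $y_r^\nu\in(S^\nu)^\perp$. Finally, (4.2) gives $\langle\bar f_p,u_r\rangle=0$ for all $p$. By Claim 1 every $u_r$ vanishes, a contradiction.

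We may therefore assume that $y^\nu_r\to y_r$. Then $y_r\in K$ by (4.1), and $x=s+\sum_ry_r\in K$. This proves (i).

Under (iv), repeat the argument with $S^\nu=\{0\}$ and the fixed list $f$. By (3.1) the numbers $f_p(y_r^\nu)$ are bounded. The vectors $u_r$ of Claim 2 are then common zeros of $f$ in $L$, so again they vanish. ∎

Condition (iv) also identifies the limit when no candidate $W$ is given.

**Corollary 4.2** (formula for the limit). *Let $W^\nu\subset\mathbb R^m$ be any nonempty sets, $f$ the list of coordinate forms, and $D=\limsup_\nu\operatorname{pos}_1E_f(W^\nu)$. Then*

$$D\subset\limsup_\nu\operatorname{pos}W^\nu\subset\operatorname{pos}D.$$

*If the cones $\operatorname{pos}W^\nu$ converge, their limit is $\operatorname{pos}D$.*

*Proof.* The first inclusion is clear, and the second is (iv)$\Rightarrow$(i) with $W=D$. A limit of convex cones is a convex cone. ∎

*Remark 4.3* (the theorem of Luc and Wets). Assume (a)–(d), with (d) required only for $t^\nu\in W^\nu$, and take $S^\nu=\operatorname{lil}\operatorname{pos}W^\nu$. The limit directions of $W^\nu\setminus S^\nu$ lie in $K\setminus L$, and projecting on $(S^\nu)^\perp$ changes such a limit by a vector of $L$. So all nonzero vectors of $\limsup_\nu\operatorname{pos}_1V^\nu$ lie in $K\setminus L$.

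Consequently, a bounded sequence of sums of $\ell+1$ vectors of $\operatorname{pos}_1V^\nu$ has bounded terms, since otherwise normalizing as in Claim 2 would produce a limit direction in $L$. Its cluster points therefore lie in $K$, and (iii) follows. Thus [9, Theorem 4.1] covers a case in which no asymptotic cancellation occurs modulo $S^\nu$.

*Example 4.4* (beyond rank conditions). Let

$$W=\{(1,0),(-1,0),(0,1)\},\qquad W^\nu=\{(1,\alpha_\nu),(-1,\beta_\nu),(0,1)\},$$

with $\alpha_\nu,\beta_\nu\to0$. Then (1.1) holds exactly when $\alpha_\nu+\beta_\nu\ge0$ for all large $\nu$.

*Detail.* Take for $f$ the first coordinate. The only eliminant besides the points of $W^\nu$ is $(0,\alpha_\nu+\beta_\nu)$, so (iv) gives the assertion. Hypothesis (d), even restricted to generators, requires $\alpha_\nu+\beta_\nu=0$ eventually. Indeed, $\operatorname{pos}W^\nu$ is pointed when this sum is positive and is the whole plane when it is negative.

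*Example 4.5* (optimality of the number of points). For every $W$ with $K\ne\mathbb R^m$ and every $d\in\{1,\dots,\ell\}$, there are $W^\nu$ and $S^\nu$ with $d_\nu=d$ for which (i) fails, although $\limsup_\nu(S^\nu+\operatorname{pos}_dW^\nu)\subset K$.

*Detail.* Choose a subspace $S\subset L$ of dimension $\ell-d$, a basis $s_1,\dots,s_d$ of $L\cap S^\perp$, and $z\notin K$. Put $s_0=-\sum_{i\ge1}s_i$, $S^\nu=S$ and

$$W^\nu=S\cup\{s_i+z/\nu:\ 0\le i\le d\}.$$

Then $z\in\operatorname{pos}W^\nu$ for all $\nu$. Any $d$ of the $s_i$ are independent. So there is $c>0$ with $|s+\sum\lambda_is_i|\ge c\sum\lambda_i$ whenever $s\in S$, $\lambda\ge0$ and some $\lambda_i$ vanishes. A bounded sequence in $S+\operatorname{pos}_dW^\nu$ thus has bounded coefficients $\lambda_i$, and its cluster points lie in $L$.

For matrices, (iv) involves finitely many sequences of vectors, but their number is exponential in $\ell$. The next theorem shows that, under standard assumptions, no criterion can avoid such a cost. We use two known facts. Deciding whether a graph $G$ has an independent set of size $k$ is NP-complete. Under the exponential time hypothesis (ETH), it cannot be done in time $g(k)|G|^{o(k)}$ for any computable $g$ [5]. The source of the hardness is a polyhedral containment problem, as in [8].

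**Theorem 4.6** (positive hulls of converging matrices). *Consider the problem of deciding* (1.1) *when $W$ and $W^\nu$ are the sets of columns of $A$ and $A+B/\nu$, for rational $m\times n$ matrices $A,B$ of total bit size $N$.*

(a) *It is solvable in time $\binom{n+\ell}{\ell+1}N^{O(1)}$.*

(b) *It is coNP-complete and, under ETH, not solvable in time $g(\ell)N^{o(\ell)}$ for any computable $g$.*

*Proof.* The space $L$ is spanned by the columns $a$ of $A$ with $-a\in K$. So a rational basis $f$ of $L$ can be found by linear programming. There are

$$\sum_j\binom\ell j\binom n{j+1}=\binom{n+\ell}{\ell+1}$$

choices of $j$ forms and $j+1$ columns $w_i(t)$ of $A+tB$. For each choice, the $\Delta_i(t)$ and $y(t)=\sum_i\Delta_i(t)w_i(t)$ are polynomials computable in polynomial time. The lowest nonzero coefficients of the $\Delta_i$ determine whether this choice gives an eliminant $\pm y(t)$ for small $t>0$. If it does and $y\not\equiv0$, the limit direction is that of the lowest nonzero coefficient of $\pm y$. Its membership in $K$ is decided by a linear program. By (iv), this proves (a). It also proves membership in coNP, since one choice certifies a negative answer.

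For hardness, take a graph $G$ and $2\le k\le|V(G)|$. Form a graph $\Gamma$ on $k$ disjoint copies $U_1,\dots,U_k$ of $V(G)$, joining copies of $u$ and $v$ in different classes when $u=v$ or $uv\in E(G)$. A *transversal* is a set with exactly one vertex in each class. Then $G$ has an independent set of size $k$ if and only if some transversal spans no edge.

Orient $\Gamma$, let $b_v\in\mathbb R^{E(\Gamma)}$ be the signed incidence vector of the vertex $v$, and put

$$c_v=(\deg v-1/k,\ b_v),\qquad C=\{(\tau,y):\|y\|_1\le\tau\}=\operatorname{pos}\{(1,\pm e_h):h\in E(\Gamma)\}.$$

Let $s_1,\dots,s_{k-1}$ be the standard basis of $\mathbb R^{k-1}$ and $s_k=-\sum_{i<k}s_i$. As columns of $A+tB$ take the vectors $(s_i,tc_v)$ for $v\in U_i$, and the vectors $(0,1,\pm e_h)$. Then $K=\mathbb R^{k-1}\times C$ and $\ell=k-1$.

Let $f$ be the first $k-1$ coordinates, so that the $\Delta_i$ do not depend on $t$. A column $(0,1,\pm e_h)$ lies in $K$ and occurs in no eliminant with $j\ge1$. Every other eliminant has the form $(p,tq)$ with $p,q$ fixed. If $p\ne0$, its limit direction lies in $L$. If $p=0$, its at most $k$ columns must form a transversal and carry equal weights, and every transversal occurs in this way.

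Hence (1.1) holds if and only if $\sum_{v\in T}c_v\in C$ for every transversal $T$. If $T$ spans $a(T)$ edges, this condition reads

$$\sum_{v\in T}\deg v-2a(T)\le\sum_{v\in T}\deg v-1,$$

that is, $a(T)\ge1$. So (1.1) fails exactly when $G$ has an independent set of size $k$. The reduction is polynomial and $\ell=k-1$, which proves (b). ∎

## 5. The exact modulus

We now quantify the implication (ii)$\Rightarrow$(i) for $S^\nu=\{0\}$. In this section $H$ is a real Hilbert space of dimension at least two, $K$ is a closed convex cone with $\{0\}\ne K\ne H$, and $L=\operatorname{lil}K$ has finite dimension $\ell$.

Let $\pi$ be the orthogonal projection on $L$, and write $x'=x-\pi x$ and $K'=K\cap L^\perp$. Then $\operatorname{dist}(x,K)=\operatorname{dist}(x',K')$. For $0<\varepsilon<1$, put $\gamma=\arcsin\varepsilon$ and

$$Z_\varepsilon=\{z\in L^\perp:\operatorname{dist}(z,K')<\varepsilon|z|\},\qquad\omega_K(\varepsilon)=\max\{\varepsilon,\ \operatorname{ex}(\operatorname{pos}Z_\varepsilon,K')\}.$$

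The set $Z_\varepsilon$ is open in $L^\perp$. It consists of the nonzero vectors of $L^\perp$ that make an angle less than $\gamma$ with some nonzero vector of $K'$.

Let $\rho(K)$ be the supremum of the numbers $\rho\in[0,1]$ for which some unit vector $v\in L^\perp$ satisfies

$$\langle v,q\rangle\ge\rho|q|\qquad\text{for all }q\in K'. \tag{5.1}$$

In finite dimensions $\rho(K)>0$, because $K'$ is closed and pointed.

**Lemma 5.1** (normals to $Z_\varepsilon$). *For a unit vector $n\in L^\perp$, the following are equivalent:*

(1) *$\langle n,\cdot\rangle\le0$ on $Z_\varepsilon$;*

(2) *$\langle n,\cdot\rangle<0$ on $Z_\varepsilon$;*

(3) *$\langle n,q\rangle\le-\varepsilon|q|$ on $K'$, that is, $\angle(n,q)\ge\frac\pi2+\gamma$ for all nonzero $q\in K'$.*

*Proof.* Openness gives (1)$\Rightarrow$(2). Under (2), a nonzero $q\in K'$ has $\angle(n,q)>\frac\pi2$. If this angle were less than $\frac\pi2+\gamma$, rotating $q$ toward $n$ would give a vector of $Z_\varepsilon$ orthogonal to $n$. So (3) holds. The triangle inequality for angles gives (3)$\Rightarrow$(1). ∎

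**Theorem 5.2** (exact modulus and best constant). *Let $H$ and $K$ be as above.*

(a) *For $0<\varepsilon<1$,*

$$\sup\{\operatorname{ex}(\operatorname{pos}W,K):\ W\subset H,\ \operatorname{ex}(\operatorname{pos}_{\ell+1}W,K)<\varepsilon\}=\omega_K(\varepsilon).$$

(b) *If $\rho(K)>0$, then for every $W\subset H$,*

$$\operatorname{ex}(\operatorname{pos}_{\ell+1}W,K)\le\operatorname{ex}(\operatorname{pos}W,K)\le\frac1{\rho(K)}\operatorname{ex}(\operatorname{pos}_{\ell+1}W,K).$$

*For each such $K$ the constant $1/\rho(K)$ is the smallest possible. If $\rho(K)=0$, no finite constant works.*

*Proof. Upper bound in* (a). Put $\omega=\omega_K(\varepsilon)$. Suppose that $\operatorname{ex}(\operatorname{pos}_{\ell+1}W,K)<\varepsilon$ and that a unit vector $x\in\operatorname{pos}W$ has $\delta=\operatorname{dist}(x,K)>\omega$. Let $r=|x'|\in[\delta,1]$ and $G=\operatorname{cl}\operatorname{pos}Z_\varepsilon$.

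Since $\operatorname{dist}(z,K')\le\omega|z|$ on $G$, we have $x'\notin G$. Projecting $x'$ on $G$ gives

$$x'=p+\eta n,\qquad p\in G,\quad\eta>0,$$

where $n\in L^\perp$ is a unit vector, $\langle n,p\rangle=0$ and $\langle n,\cdot\rangle\le0$ on $G$. For $s\ge0$ define

$$g(s)=\max_{0\le\theta\le\gamma}(\eta\cos\theta+s\sin\theta).$$

We obtain a contradiction from two claims.

CLAIM 1. $g(|p|)<\varepsilon$.

All nonzero vectors of $\operatorname{pos}_{\ell+1}W\cap L^\perp$ lie in $Z_\varepsilon$. By Lemma 5.1(2), Lemma 3.2 applies with $\varphi=-\langle n,\cdot\rangle$. Thus $x$ is a convex combination of vectors

$$y=\pi x+\eta n+h\in\operatorname{pos}_{\ell+1}W,\qquad h\in L^\perp,\quad h\perp n.$$

The same combination of the vectors $h$ equals $p$, so we can fix one $y$ with $|h|\ge|p|$.

By Lemma 5.1(3), every unit vector $u\in L^\perp$ with $\angle(u,n)\le\gamma$ is nonpositive on $K$, so $\operatorname{dist}(y,K)\ge\langle u,y\rangle$. Taking $u=n\cos\theta+(h/|h|)\sin\theta$, or $u=n$ if $h=0$, we get

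$$g(|h|)\le\operatorname{dist}(y,K)<\varepsilon|y|.$$

In other words, $\Psi(|h|)<0$, where

$$\Psi(s)=g(s)-\varepsilon\sqrt{|\pi x|^2+\eta^2+s^2}.$$

We have $g'(s)=s/\sqrt{\eta^2+s^2}$ for $s\le\eta\tan\gamma$, and $g'(s)=\varepsilon$ for larger $s$. The derivative of the subtracted term is at most each of these two expressions. So $\Psi$ is nondecreasing, and $g(|p|)-\varepsilon=\Psi(|p|)<0$.

CLAIM 2. $g(|p|)>\varepsilon$.

Define angles in $(0,\frac\pi2]$ by

$$\sin\alpha=\delta,\qquad\sin\beta=\omega,\qquad r\sin\chi=\delta,\qquad r\sin\psi=\eta.$$

Then $\gamma\le\beta<\alpha\le\chi$ and $|p|=r\cos\psi$, so

$$g(|p|)=r\sin\min\{\tfrac\pi2,\psi+\gamma\}.$$

We have $\chi\le\psi+\beta$. This is clear if $\psi+\beta\ge\frac\pi2$. Otherwise $p\ne0$ and $\angle(x',p)=\psi$. Since $\operatorname{dist}(p,K')\le\omega|p|<|p|$, the projection of $p$ on $K'$ is nonzero and makes an angle at most $\beta$ with $p$. Hence $\delta\le r\sin(\psi+\beta)$, as required.

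With $\kappa=\beta-\gamma\ge0$, it follows that $0<\chi-\kappa\le\min\{\frac\pi2,\psi+\gamma\}$. Therefore

$$
\begin{aligned}
g(|p|)&\ge r\sin(\chi-\kappa)=\delta\cos\kappa-\sqrt{r^2-\delta^2}\,\sin\kappa\\
&\ge\delta\cos\kappa-\sqrt{1-\delta^2}\,\sin\kappa=\sin(\alpha-\kappa)>\sin\gamma=\varepsilon .
\end{aligned}
$$

This proves Claim 2 and the upper bound.

*Lower bound in* (a). On the unit sphere, which is connected, $\operatorname{dist}(\cdot,K)$ takes the values $0$ and $1$. Singletons $W$ thus show that the supremum is at least $\varepsilon$.

It remains to find, for each nonempty finite $F\subset Z_\varepsilon$, a set $W$ with $F\subset\operatorname{pos}W$ and $\operatorname{ex}(\operatorname{pos}_{\ell+1}W,K)<\varepsilon$. If $\ell=0$, take $W=F$. Otherwise, choose a basis $s_1,\dots,s_\ell$ of $L$, put $s_0=-\sum_{i\ge1}s_i$, and for $t>0$ let

$$W=\{s_1,\dots,s_\ell\}\cup(s_0+tF).$$

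Then $F\subset\operatorname{pos}W$. Let $y\ne0$ be a positive combination of at most $\ell+1$ distinct points of $W$, with coefficient sum $\Lambda$. There are two cases.

- At most one of these points is in $s_0+tF$. Then $y\in L+\mathbb R_+z$ for some $z\in F$, and $\operatorname{dist}(y,K)/|y|\le\max_{z\in F}\operatorname{dist}(z,K)/|z|<\varepsilon$.
- At least two are in $s_0+tF$. Then one of $s_1,\dots,s_\ell$ is unused, so $|\pi y|\ge c\Lambda$, where $c>0$ depends only on the $s_i$. Also $\operatorname{dist}(y,K)\le t\Lambda\max_{z\in F}|z|$.

For small $t$, the ratio $\operatorname{dist}(y,K)/|y|$ in the second case is at most $\varepsilon/2$. This proves (a).

*The inequalities in* (b). The first is trivial. Let $v$ and $\rho>0$ satisfy (5.1), take $0<\varepsilon<\rho$, and put $b=\varepsilon/\rho$. We show that $\omega_K(\varepsilon)\le b$.

Let $z\in\operatorname{pos}Z_\varepsilon$ be a unit vector with $\delta=\operatorname{dist}(z,K')>0$. Projection on $K'$ yields a unit vector $u\in L^\perp$, nonnegative on $K'$, with $\langle u,z\rangle=-\delta$. As $b<1$, there is $a>0$ for which $\tilde u=au+bv$ is a unit vector. Then $\langle\tilde u,q\rangle\ge\varepsilon|q|$ on $K'$. Lemma 5.1, applied to $-\tilde u$, gives $\langle\tilde u,z\rangle\ge0$.

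The component of $\tilde u$ orthogonal to $u$ has norm at most $b$, and $a\langle u,\tilde u\rangle=1-b\langle v,\tilde u\rangle>0$. So $\angle(u,\tilde u)\le\arcsin b$, and

$$\tfrac\pi2+\arcsin\delta=\angle(u,z)\le\angle(u,\tilde u)+\angle(\tilde u,z)\le\arcsin b+\tfrac\pi2.$$

Thus $\omega_K(\varepsilon)\le\varepsilon/\rho$.

If $\varepsilon_0=\operatorname{ex}(\operatorname{pos}_{\ell+1}W,K)<\rho$, apply (a) with $\varepsilon\downarrow\varepsilon_0$ to obtain $\operatorname{ex}(\operatorname{pos}W,K)\le\varepsilon_0/\rho$. This bound is trivial if $\varepsilon_0\ge\rho$. Now let $\rho\uparrow\rho(K)$.

*Optimality in* (b). Any valid constant $c$ is at least $1$, which settles the case $\rho(K)=1$. Let $\rho(K)<\varepsilon<1$. By Lemma 5.1, no unit vector of $L^\perp$ is nonpositive on $Z_\varepsilon$. So $\operatorname{cl}\operatorname{pos}Z_\varepsilon=L^\perp$. This space contains a unit vector of the polar cone of $K$, whence $\omega_K(\varepsilon)=1$. By (a), $c\varepsilon\ge1$. Let $\varepsilon\downarrow\rho(K)$. ∎

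## 6. Positive hulls in Banach spaces

When $\rho(K)=0$, one might hope to recover a criterion by testing more than $\ell+1$ points. The next theorem rules this out, in every Banach space. The case $K=X$ is trivial and is left aside.

**Theorem 6.1** (cones that admit a $k$-point test). *Let $K\ne X$ be a closed convex cone in a real Banach space $X$, let $L=\operatorname{lil}K$, and let $k\ge1$. The following are equivalent:*

(i) *for all sequences of sets $W^\nu\subset X$, if $\operatorname{ex}(\operatorname{pos}_kW^\nu,K)\to0$, then $\operatorname{ex}(\operatorname{pos}W^\nu,K)\to0$;*

(ii) *there is $c$ such that $\operatorname{ex}(\operatorname{pos}W,K)\le c\operatorname{ex}(\operatorname{pos}_kW,K)$ for all $W\subset X$;*

(iii) *$\dim L<k$, and some $\varphi\in X^*$ satisfies $\varphi(x)\ge\operatorname{dist}(x,L)$ for all $x\in K$.*

*In this case, for every finite list $f$ in $X^*$ with no common zero in $L\setminus\{0\}$, there is $c$ such that*

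$$\operatorname{ex}(\operatorname{pos}W,K)\le c\operatorname{ex}(\operatorname{pos}_1E_f(W),K)\qquad\text{for all }W\subset X. \tag{6.1}$$

*Proof.* Assume (iii), and let $f$ be such a list. The continuous seminorm $\sum_p|f_p|$ is a norm on the finite-dimensional space $L$. Comparing $x$ with a nearest point of $L$, we find $c_1$ such that

$$|x|\le c_1\Big(\operatorname{dist}(x,L)+\sum_p|f_p(x)|\Big)\qquad\text{for all }x\in X.$$

The function $\Phi=c_1(\varphi+\sum_p|f_p|)$ is Lipschitz, with constant $M$ say, and $\Phi\ge|\cdot|$ on $K$. Hence

$$\Phi(y)\ge|y|-(1+M)\operatorname{dist}(y,K)\qquad\text{for all }y\in X.$$

Put $c=2(1+M)$ and $\varepsilon=\operatorname{ex}(\operatorname{pos}_1E_f(W),K)$. If $c\varepsilon\ge1$, then (6.1) is trivial. Otherwise $\Phi(y)\ge|y|/2$ on $\operatorname{pos}_1E_f(W)$. Decompose $x\in\operatorname{pos}W$ as in Lemma 3.1. By (3.1), $\sum_r\Phi(y_r)=\Phi(x)$, so

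$$\operatorname{dist}(x,K)\le\varepsilon\sum_r|y_r|\le2\varepsilon\Phi(x)\le c\varepsilon|x|.$$

This proves (6.1). By the Hahn–Banach theorem, $f$ can be chosen with $\dim L\le k-1$ members, which gives (ii). Clearly (ii) implies (i).

Now suppose that (iii) fails.

CLAIM. *There is $c_0>0$ such that, for all small $\eta>0$, some finite $F\subset K$ has these two properties: every convex combination of at most $k$ points of $F$ has norm at least $c_0$, and some $y_0\in\operatorname{conv}F$ has norm at most $\eta$.*

Granting this, take a unit vector $z\notin K$ and $W=F+\sqrt\eta\,z$. As $\eta\to0$,

$$\operatorname{ex}(\operatorname{pos}_kW,K)\le\frac{\sqrt\eta}{c_0-\sqrt\eta}\to0,$$

while $\operatorname{pos}W$ contains $z+y_0/\sqrt\eta$, which tends to $z$. So (i) fails.

It remains to prove the claim. If $\dim L\ge k$, let $F$ consist of $k$ independent vectors of $L$ and the negative of their sum.

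Otherwise $L$ is finite dimensional and no $\varphi$ as in (iii) exists. It suffices to prove the claim for the closed pointed cone $K/L$ in $X/L$. Indeed, lifts of the points lie in $K$, lifting preserves lower bounds on norms, and a common translation by a vector of $L$ restores $|y_0|\le\eta$. We may thus assume $L=\{0\}$.

Let $U$ be the set of unit vectors of $K$. Then $0\in\operatorname{cl}\operatorname{conv}U$, since otherwise separation would provide $\varphi$. If the convex combinations of at most $k$ points of $U$ stay away from $0$, suitable finite subsets of $U$ prove the claim.

If they do not, isolate a term of weight at least $1/k$ in each of a sequence of such combinations tending to $0$. This gives $u_n\in U$ with $\operatorname{dist}(-u_n,K)\to0$. As $K$ is closed and pointed, $(u_n)$ has no convergent subsequence. By completeness, we may pass to a subsequence with $|u_n-u_{n'}|\ge3\theta>0$ for $n\ne n'$. Only finitely many $u_n$ lie within $\theta$ of any given finite-dimensional subspace, because that subspace contains no infinite bounded $\theta$-separated set.

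Given $\eta$, we can therefore select terms $x_1,\dots,x_k$ of the sequence with

$$\operatorname{dist}(x_i,\operatorname{span}\{x_1,\dots,x_{i-1}\})\ge\theta,\qquad\operatorname{dist}(-x_i,K)<\eta/k.$$

Estimating $t_k,t_{k-1},\dots,t_1$ in turn gives

$$\Big|\sum_it_ix_i\Big|\ge c_2\max_i|t_i|,\qquad c_2=\theta(1+1/\theta)^{1-k}.$$

Put $x_0=-\sum_{i\ge1}x_i$. A convex combination of at most $k$ of the points $x_0,\dots,x_k$ equals $\sum_{i\ge1}(\lambda_i-\lambda_0)x_i$, where one weight is zero and another is at least $1/k$. So its norm is at least $c_2/(2k)$.

Finally, replace $x_0$ by a point of $K$ within distance $\eta$. The resulting $k+1$ points have a barycenter of norm at most $\eta$. They satisfy the claim with $c_0=c_2/(4k)$ whenever $\eta\le c_0$. ∎

For example, one point suffices for the positive cone of $\ell^1$, while no fixed number of points suffices for the positive cone of $\ell^p$, $1<p\le\infty$. In the latter case, (iii) would force $n\le\varphi(e_1+\dots+e_n)\le\|\varphi\|\,n^{1/p}$ for all $n$.

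## 7. Application: Semi-infinite programs

Let $\hat W^\nu\subset\mathbb R^{n+1}$ be arbitrary nonempty sets of constraint data, with feasible sets

$$F^\nu=\{x\in\mathbb R^n:\ \langle a,x\rangle+\beta\le0\ \text{ for all }(a,\beta)\in\hat W^\nu\}.$$

Let $F$ be the feasible set of a nominal system of the same kind. Inner semicontinuity, $F\subset\liminf_\nu F^\nu$, is usually derived from a strong Slater condition ([4], [9, Remark 5.5]) or, for finite systems, from a rank condition [6]. Theorem 4.1 characterizes it without either.

**Proposition 7.1** (inner semicontinuity of the feasible sets). *Suppose that $F\ne\emptyset$, and put $\ell=n-\dim F$. Let $f$ be a basis of the space of pairs $(a,\beta)$ such that $\langle a,\cdot\rangle+\beta$ vanishes on $F$. The following are equivalent:*

(i) $F\subset\liminf_\nu F^\nu$;

(ii) *the same inclusion holds whenever each $\hat W^\nu$ is replaced by a nonempty subset of at most $\ell+1$ elements;*

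(iii) *every $(a,\beta)\in\limsup_\nu\operatorname{pos}_1E_f(\hat W^\nu)$ satisfies $\langle a,x\rangle+\beta\le0$ on $F$.*

*Proof.* Let $K$ be the closed convex cone of all $(a,\beta)$ with $\langle a,\cdot\rangle+\beta\le0$ on $F$. Its lineality space has basis $f$ and dimension $\ell$. We first show that (i) is equivalent to

$$\limsup_\nu\operatorname{pos}\hat W^\nu\subset K. \tag{7.1}$$

Inequalities from $\operatorname{pos}\hat W^\nu$ are valid on $F^\nu$, so (i) gives (7.1) on passing to the limit. Conversely, (7.1) implies that the negative polar of $K$ lies in the inner limit of the negative polars of the $\hat W^\nu$ ([9, Proposition 4.8], [12, Corollary 11.35]). For $x\in F$, the vector $(x,1)$ lies in the former cone. It is thus a limit of vectors $(x^\nu,\tau_\nu)$ in the latter cones. For large $\nu$ we have $\tau_\nu>0$ and $x^\nu/\tau_\nu\in F^\nu$, and these points tend to $x$.

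Applied to subsystems, this equivalence shows that (ii) means $\limsup_\nu\operatorname{pos}_{\ell+1}\hat W^\nu\subset K$. The result now follows from Theorem 4.1 with $W=K$ and $S^\nu=\{0\}$. ∎
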